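# Estimating Frequency of Change for Renewal Processes from One Bit per Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler that revisits a page often learns only whether it has changed, and must leave some minimum time between visits. Cho and Garcia-Molina showed how to account for the missed changes when changes are Poisson. We study the case where changes form a stationary renewal process with an unknown gap distribution $F$.

Regular access fails: a page that changes twice a day can give daily observations with exactly the same law as a Poisson page that changes once a day. Randomized access succeeds. Suppose that $F$ has unbounded support, and that the access intervals are i.i.d. with finite mean and a density bounded below on some interval. Then the observations determine all of $F$, however long the minimum time between visits is, and a single estimator of the frequency is consistent for all such pages.

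We also find the minimax error. Consider pages with $F(t)\le Mt^\gamma$, where $0<\gamma\le1$ and $M$ is large enough, whose gaps have bounded second moment and are long with probability bounded below. After $n$ accesses our estimator has error $O((\log\log n/\log n)^\gamma)$. No schedule with a fixed minimum spacing, even an adaptive one, achieves a smaller order in the worst case.

Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics—*Renewal theory; Nonparametric statistics*

General Terms: Measurement, Theory

Additional Key Words and Phrases: Change frequency estimation, identifiability, minimax rate

## 1. INTRODUCTION

Crawlers, caches and data warehouses keep copies of sources that they do not control. To plan their work they need to know how often each source changes. Often the only evidence is one bit per access, telling whether the source has changed since the previous access.

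Cho and Garcia-Molina [2003] observed that counting these bits underestimates the frequency, since several changes can fall between two accesses. They proposed a logarithmic correction and proved it consistent for Poisson changes under regular access. For other processes they gave simulations with gamma-distributed gaps. This leaves a basic question: do the data contain the number of missed changes, or does that number come only from the Poisson assumption?

We answer this question for renewal processes, in which the gaps between changes are independent with a common unknown distribution. There are two difficulties.

(1) **The data may support a wrong model.**

EXAMPLE 1. A crawler visits a page daily. The bits are independent, and the page is unchanged with probability $1/e$, exactly as for a Poisson page that changes once a day. In Section 4 we construct a renewal page that produces these observations and changes twice a day. □

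(2) **Short gaps are never seen.** The frequency is the slope at $t=0$ of the probability of a change within time $t$. A crawler that must wait at least $I$ between accesses can measure this probability only for $t\ge I$.

EXAMPLE 2. A site allows at most one visit per month. Its page is edited in bursts, with some edits minutes apart and some months apart. Can a crawler learn how many edits there are, without last-modified dates and without a formula for the gap distribution? □

Given enough visits, it can. Our contributions are the following.

— We prove that regular access does not determine the frequency, even for analytic gap densities arbitrarily close to the exponential (Theorem 4.1).

— We prove that randomized access, as defined in Section 2, determines the entire gap distribution whenever its support is unbounded (Theorem 5.2). No smoothness is needed. A page can be identified under a minimum spacing $I$ if and only if its gaps sometimes exceed $I$ (Corollary 5.3).

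— We give an estimator that is consistent under the hypotheses of Theorem 5.2. In effect, it counts every change whose following gap exceeds a constant times $\log\log n/\log n$ (Theorem 5.6).

— We prove that this estimator attains the minimax order $(\log\log n/\log n)^\gamma$ on the classes of Section 3.3, without knowing $\gamma\in(0,1]$. The lower bound covers all adaptive schedules with a fixed minimum spacing (Corollary 5.7 and Theorem 6.1).

### 1.1 Related work

Upadhyay et al. [2020] and Avrachenkov et al. [2020] give error bounds and online estimators for one-bit observations. Both keep the Poisson model. Matloff [2005] develops nonparametric estimators for renewal changes, but uses last-modified dates, which reveal short time scales directly.

The closest work is that of Li et al. [2015], who show that earlier methods are biased for non-Poisson updates and propose new ones. When only comparisons are available, their methods estimate the probability of a change over the time differences that occur between accesses. Reaching $t=0$ in this way takes arbitrarily short access intervals. Wang [2016] treats regular one-bit inspection of a renewal process by numerical differentiation and interpolation, and evaluates the method by simulation. Duval [2012] studies sampled renewal reward processes with a step that tends to zero. We know of no earlier nonparametric consistency theorem for the frequency from one-bit observations with a fixed minimum spacing.

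We borrow several ideas. Random sampling as a remedy for aliasing goes back to Shapiro and Silverman [1960]. Our counterexample uses the nonuniqueness of the matrix logarithm, familiar from sampled Markov chains [Singer and Spilerman 1976]. Minimizing a functional over all models that fit the data is the one-sided method of Donoho [1988]. Appendix B uses harmonic renewal measures [Greenwood et al. 1982]. For standard renewal theory see Feller [1971].

## 2. TAXONOMY OF ACCESS SCHEDULES

An access at time $b$ that follows an access at time $a$ returns 1 if there was a change in $(a,b]$, and 0 otherwise. We let $n$ be the number of bits collected. The access times are known. We distinguish three kinds of schedule.

(1) **Regular access.** All intervals have the same length.

(2) **Randomized access.** The intervals are i.i.d. and independent of the page. Their law $\nu$ has finite mean and dominates a positive multiple of Lebesgue measure on some interval. For example, they may be uniform on $[I,1.01I]$.

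(3) **Adaptive access with spacing $I$.** Each interval is at least $I$, and may depend on all earlier observations and on private randomness.

Under randomized access we keep each access independently with probability $1/2$ and merge the intervals between kept accesses. The bit of a merged interval is the OR of its bits. Merged intervals are i.i.d. with law
$$\mu=\sum_{k\ge1}2^{-k}\nu^{*k}.$$
We call $L>0$ a *reach* of the schedule if $\mu$ dominates a positive multiple of Lebesgue measure on every bounded subinterval of $[L,\infty)$.

Every randomized schedule has a reach. Indeed, if $\nu$ dominates a multiple of Lebesgue measure on $(a,b)$, then $\nu^{*k}$ dominates a positive continuous density on $(ka,kb)$, and these intervals cover a half-line. If each interval is $I$ plus an exponential variable, then $L=I$ is a reach.

## 3. PRELIMINARIES

### 3.1 Renewal process: the model for the changes

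The changes form a stationary renewal process. Its gap law $F$ is any distribution on $(0,\infty)$ with finite mean $1/\lambda$, and $\lambda$ is the *frequency of change*. Write $\bar F=1-F$. The function $g=\lambda\bar F$ is the density of the time since the last change, and also of the wait for the next one. An interval of length $t$ contains no change with probability $\int_t^\infty g$.

It is convenient to drop the normalization $\int g=1$. A *profile* is any nonzero, nonincreasing, right-continuous, integrable function $g:[0,\infty)\to[0,\infty)$. Its gap law is $F=1-g/g(0)$. We attach to it the measures
$$\Phi=g(0)(\delta-F),\qquad U=\frac1{g(0)}\sum_{k\ge0}F^{*k}.$$
Here $\delta_x$ is the unit mass at $x$, and $\delta=\delta_0$. Functions on $[0,\infty)$ are extended by zero, and $\mathbf 1$ is the indicator of $[0,\infty)$. Then
$$\Phi*U=\delta,\qquad \Phi*\mathbf 1=g,\qquad g*U=\mathbf 1. \tag{1}$$
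We put $g^s(x)=g(s+x)$ for $x\ge0$. A tilde denotes the Laplace transform.

### 3.2 Patterns of three bits

For $y\in\{0,1\}^3$, consider the probability that a page with gap law $F$ returns $y$ on three consecutive intervals of lengths $s,u,t$. Let $P_g(y;s,u,t)$ be this probability multiplied by $\int g$.

**LEMMA 3.1.** *The function $P_g(y;\cdot)$ is Lipschitz in each variable with constant $3g(0)$, and*
$$P_g(010;s,u,t)+P_g(011;s,u,t)=\int_s^{s+u}g, \tag{2}$$
$$P_g(010;s,u,t)=(g^s*g^t*U)(u). \tag{3}$$

PROOF. All quantities scale linearly with $g$, so assume $\int g=1$. Changing one length by $x$ moves at most three access times by $|x|$. The pattern is affected only if one of them crosses a change, which has probability at most $3\lambda|x|$.

The left side of (2) is the probability of no change for time $s$, minus that of no change for time $s+u$.

For (3), let the middle interval be $(0,u]$, with first change at $x$ and last change at $x+v$. A change at $x$ preceded by a gap longer than $s+x$ has intensity $g(s+x)\,dx$. Given this change, the changes at $x+v$, $v\ge0$, have mean measure $\lambda U(dv)$. The gap after the last one must exceed $t+u-x-v$, which has probability $g(t+u-x-v)/\lambda$. Integration gives (3). □

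### 3.3 Quality of estimator

An estimator is *consistent* if it tends to $\lambda$ in probability. To compare worst-case errors, fix a reach $L$. For $0<\gamma\le1$, let $\mathcal F(\gamma,M)$ consist of the gap laws with
$$F(t)\le Mt^\gamma\ \text{ for all }t>0,\qquad \bar F(2L)\ge 1/M,\qquad \int t^2\,F(dt)\le M.$$
Bounded densities correspond to $\gamma=1$. Smaller $\gamma$ allows burstier pages, such as those with gamma gaps of shape $\gamma$. Throughout,
$$h_n=\frac{\log\log n}{\log n}.$$

## 4. ESTIMATION OF FREQUENCY: REGULAR ACCESS

We take the access interval as the unit of time. A Poisson page of frequency $\theta$ returns independent bits, each equal to 0 with probability $e^{-\theta}$. The next theorem shows that other renewal pages do the same.

**THEOREM 4.1.** *Let $\theta>0$. For every sufficiently small $|c|$ there is a gap law with a positive analytic density and frequency $(1+c)\theta$, whose bits under unit access intervals have the same joint law as those of a Poisson page of frequency $\theta$. Its hazard rate tends uniformly to $\theta$ as $c\to0$. When $\theta=1$, the value $c=1$ is also allowed.*

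PROOF. Put $K=\theta^2+4\pi^2$ and
$$a=\tfrac12\Big(\theta+\sqrt{K(1+c)}\Big),\qquad b=\tfrac12\Big(\theta+\sqrt{K/(1+c)}\Big).$$
Comparing coefficients gives
$$(z+a)^2+\pi^2+cz(z+\theta)=(1+c)\big((z+b)^2+\pi^2\big). \tag{4}$$
Define
$$d(t)=\frac{c}{\pi}\,\big(e^{-at}\sin\pi t\big)',\qquad g(t)=\theta\big(e^{-\theta t}+d(t)\big).$$
Then $\int g=1$ and $g(0)=(1+c)\theta$. With $t_0=(2/\pi)\arctan(\pi/a)$, we have
$$d'(t)=\frac{c(a^2+\pi^2)}{\pi}\,e^{-at}\sin\pi(t-t_0).$$
For small $|c|$ we have $a>\theta$, so $e^{\theta t}d$ and $e^{\theta t}d'$ are uniformly $O(|c|)$. Hence $g'<0$, the gap density $f=-g'/g(0)$ is positive, and the hazard rate $-g'/g$ is $\theta+O(|c|)$.

For $\theta=c=1$ we have $a=4.998\ldots$ and $t_0=0.357\ldots$. On $[0,t_0]$ we have $d'\le0$. For $t>t_0$, the inequality $\sin\pi x\le\pi x$ gives
$$e^td'(t)\le\frac{(a^2+\pi^2)e^{-(a-1)t_0}}{e(a-1)}<0.8.$$
So $g'<0$ in this case too.

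We now compute the law of the bits. The space $V$ spanned by $e^{-\theta t}$, $e^{-at}\cos\pi t$ and $e^{-at}\sin\pi t$ contains $g$, $d$ and $f$. A density $\varphi\in V$ for the wait until the next change evolves under the generator
$$\mathcal D\varphi=\varphi'+\varphi(0)f.$$
After one time unit it is $e^{\mathcal D}\varphi$. The part coming from paths with no change is $\mathcal S\varphi=\varphi(1+\cdot)$. To get the probability of a bit string, we start from $g$, apply $\mathcal S$ for each 0 and $e^{\mathcal D}-\mathcal S$ for each 1, and integrate.

The operator $\mathcal D$ is a rank-one perturbation of differentiation. Using $1-\tilde f=z\tilde g/g(0)$ and (4), its characteristic polynomial on $V$ is
$$(z+\theta)\big((z+a)^2+\pi^2\big)\big(1-\tilde f(z)\big)=z\big((z+b)^2+\pi^2\big).$$
We have $\mathcal Dg=0$, and the functions of integral zero form an invariant plane. On that plane the eigenvalues are $-b\pm i\pi$, so $e^{\mathcal D}$ acts there as the scalar $-e^{-b}$. In particular $e^{\mathcal D}d=-e^{-b}d$. Also $\mathcal Sd=-e^{-a}d$.

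Let $\mathcal A=\{g+xd:x\in\mathbb R\}=\{\theta e^{-\theta t}+xd:x\in\mathbb R\}$. It follows that
$$e^{\mathcal D}\mathcal A\subseteq\mathcal A,\qquad \mathcal S\mathcal A\subseteq e^{-\theta}\mathcal A,\qquad (e^{\mathcal D}-\mathcal S)\mathcal A\subseteq(1-e^{-\theta})\mathcal A.$$
Every member of $\mathcal A$ has integral 1. A string with $j$ zeros and $k$ ones therefore has probability $e^{-\theta j}(1-e^{-\theta})^k$. □

Thus no estimator under regular access is consistent for both pages of Example 1.

## 5. ESTIMATION OF FREQUENCY: RANDOMIZED ACCESS

In Section 5.1 we show that randomized access removes this ambiguity. In Section 5.2 we define an estimator and analyze its error.

### 5.1 What the bits determine

For two profiles $g_1,g_2$, put
$$b=U_2-U_1,\qquad \rho=\Phi_1*U_2,\qquad \sigma=\Phi_2*U_1.$$
By (1), for $x\ge0$,
$$\rho*\sigma=\delta,\qquad (g_1*b)(x)=\rho[0,x]-1,\qquad (g_2*b)(x)=1-\sigma[0,x]. \tag{5}$$
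We will see that if two pages look alike, then $\rho$ and $\sigma$ both have bounded support. The following classical fact then applies.

**LEMMA 5.1.** *Let $\rho,\sigma$ be compactly supported finite signed measures on $[0,\infty)$, each of total mass 1. If $\rho*\sigma=\delta$, then $\rho=\sigma=\delta$.*

PROOF. Their transforms are entire functions of exponential type with product 1. By Hadamard's factorization theorem they are $e^{az}$ and $e^{-az}$, with $a$ real. Both are bounded for $z>0$, so $a=0$. □

**THEOREM 5.2.** *Fix a randomized schedule with reach $L$, and let $\bar F_1(L)>0$. If a gap law $F_2$ gives the same law of observations as $F_1$, then $F_2=F_1$. In particular, every randomized schedule identifies every gap law with unbounded support.*

PROOF. By the definition of reach and by continuity, the normalized profiles satisfy $P_{g_1}=P_{g_2}$ on $[L,\infty)^3$. By (2), $g_1=g_2$ on $[L,\infty)$. Write $T_s=g_2^s$. Then (3) gives
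$$(T_s*T_t*b)(u)=0\qquad\text{for }s,u,t\ge L. \tag{6}$$

The main observation is that a difference of two shifted tails has short support:
$$T_L-\delta_\eta*T_{L+\eta}=T_L\,1_{[0,\eta)}. \tag{7}$$
Since $g_2(L)>0$, we can normalize (7) to a probability density $\chi$ on $[0,\eta]$. By (6), $\chi*T_L*b$ vanishes on $[L+\eta,\infty)$, and $\chi*\chi*b$ vanishes on $[L+2\eta,\infty)$. Letting $\eta\to0$, we find that $T_L*b$ and $b$ vanish on $(L,\infty)$ as measures.

Now $g_i=g_i1_{[0,L)}+\delta_L*T_L$ for $i=1,2$. Hence $g_i*b=0$ almost everywhere on $(2L,\infty)$. By (5), $\rho$ and $\sigma$ are supported on $[0,2L]$ and have mass 1. Lemma 5.1 gives $\rho=\delta$, so $g_1=\rho*g_2=g_2$. □

**COROLLARY 5.3.** *Some schedule with minimum spacing $I$ distinguishes $F$ from all other gap laws if and only if $\bar F(I)>0$.*

PROOF. If $\bar F(I)>0$, use intervals equal to $I$ plus an exponential variable. If $\bar F(I)=0$, every bit is 1, and this remains true when all gaps are halved. □

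The renewal assumption cannot be replaced by stationarity alone. If we insert an extra change in the middle of every gap shorter than $I$, the frequency can increase, but no interval of length at least $I$ changes its bit.

### 5.2 Estimator: the smallest frequency that fits

Let $D_i$ and $Y_i$ be the length and the bit of the $i$th merged interval. Put
$$\mathbf D_i=(D_i,D_{i+1},D_{i+2}),\qquad \mathbf Y_i=(Y_i,Y_{i+1},Y_{i+2}),\qquad m=\lfloor n/3\rfloor,\qquad \omega=m^{-1/30}.$$
A *cell* is a half-open cube of the grid $\omega\mathbb Z^3$ contained in $[0,1/\omega]^3$. A profile $g$ *fits* if, for every cell $B$ and every $y\ne000$,
$$\left|\frac1m\sum_{i=1}^m1\{\mathbf D_i\in B\}\Big(1\{\mathbf Y_i=y\}-P_g(y;\mathbf D_i)\Big)\right|<\omega^4. \tag{8}$$
Our estimator is
$$\hat\lambda_n=\inf\{g(0):g\text{ fits}\}.$$
We set $\hat\lambda_n=0$ if nothing fits or if there are fewer than $m+2$ merged intervals. The definition does not use $\nu$, $L$, $\gamma$ or $M$.

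Rare, very long gaps can make the observed proportion of $000$ converge arbitrarily slowly. They affect the other seven patterns through a common factor. This is why we omit $000$ and allow unnormalized profiles.

The analysis rests on two lemmas. The first controls the sampling error.

**LEMMA 5.4.** *Fix a randomized schedule with reach $L$, constants $K>L$ and $M'$, and a page with normalized profile $g$. There are random variables $c_n\to1$ in probability such that, with probability tending to 1:*

(a) *the profile $c_ng$ fits;*

(b) *any two fitting profiles with $g_1(0),g_2(0)\le M'$ satisfy $|P_{g_1}(y;\cdot)-P_{g_2}(y;\cdot)|\le Cn^{-1/30}$ on $[L,K]^3$ for all $y\ne000$.*

*Here $C$ depends only on the schedule, $K$ and $M'$. On $\mathcal F(\gamma,M)$, the probability that (a), (b) and $|c_n-1|\le n^{-1/5}$ all hold tends to 1 uniformly.*

PROOF. See Appendix A. □

The second is a quantitative form of Theorem 5.2, stated with $L$ as the unit of time.

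**LEMMA 5.5.** *For every $M'\ge1$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Let $g_1,g_2$ be profiles with $g_i(0)\le M'$ and $g_2(1+1/M')\ge1/M'$. Suppose that $|P_{g_1}(y;\cdot)-P_{g_2}(y;\cdot)|\le\varepsilon$ on $[1,8]^3$ for $y=010$ and $y=011$. Then*
$$g_1(0)\ge\left(1-\frac1{\log^2(1/\varepsilon)}\right)g_2\!\left(420\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right).$$

PROOF. See Appendix B. □

(1) **Is the estimator consistent?** It is, with no assumption on the short gaps.

**THEOREM 5.6.** *There is an absolute constant $C_0$ with the following property. Fix a randomized schedule with reach $L$ and a gap law with $\bar F(L)>0$. With probability tending to 1,*
$$c_n\lambda\left(1-\frac1{\log n}\right)\bar F(C_0Lh_n)\ \le\ \hat\lambda_n\ \le\ c_n\lambda, \tag{9}$$
*where $c_n\to1$ in probability. In particular, $\hat\lambda_n$ is consistent.*

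PROOF. Work on the event of Lemma 5.4 with $K=8L$, and with $1/2\le c_n\le2$. Since $g_2=c_ng$ fits, the upper bound holds. The infimum defining $\hat\lambda_n$ may therefore be restricted to fitting profiles $g_1$ with $g_1(0)\le2\lambda$.

Rescale time so that $L=1$. By right-continuity and $\bar F(1)>0$, all these pairs satisfy the hypotheses of Lemma 5.5 for one fixed $M'$ and $\varepsilon=Cn^{-1/30}$. For this $\varepsilon$,
$$\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}=(30+o(1))h_n.$$
The lower bound follows with $C_0=13000$. Finally $\bar F(C_0Lh_n)\to1$, because gaps are positive. □

(2) **How large is the error?** In (9), $\lambda\bar F(x)$ is the frequency of changes followed by a gap longer than $x$. So the error is governed by the proportion of very short gaps.

**COROLLARY 5.7.** *For every randomized schedule with reach $L$, every $0<\gamma\le1$ and every $M$, there is a constant $C$ such that*
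$$\sup_{F\in\mathcal F(\gamma,M)}\Pr\{|\hat\lambda_n-\lambda|>Ch_n^\gamma\}\to0.$$

PROOF. On this class, $M^{-1/2}\le\lambda\le M/(2L)$ and $g(2L)\ge M^{-3/2}$. One value of $M'$ thus serves the whole class, and (9) holds uniformly. Now use $F(C_0Lh_n)\le M(C_0Lh_n)^\gamma$ and $|c_n-1|\le n^{-1/5}$. □

(3) **Can we estimate the gap distribution as well?** Let $\hat g_n$ be a fitting profile with $\hat g_n(0)\le\hat\lambda_n+1/n$.

**COROLLARY 5.8.** *Under the hypotheses of Theorem 5.6, $1-\hat g_n(x)/\hat g_n(0)\to F(x)$ in probability at every continuity point of $F$.*

PROOF. Take $L=1$. By Lemma 5.4 and the subsequence criterion for convergence in probability, we may assume that $\hat g_n(0)\to\lambda$, and that $P_{\hat g_n}(y;\cdot)\to P_g(y;\cdot)$ locally uniformly on $[1,\infty)^3$ for $y\neq000$.

Apply Steps 1–3 of Appendix B to $g_1=\hat g_n$ and $g_2=g$. They give measures $\rho_0,\sigma_0$ on $[0,3]$, of mass 1 and bounded total variation. By (14), every weak limit of these pairs has convolution $\delta$. Hence $\rho_0\to\delta$ weakly, by Lemma 5.1.

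Since $\hat g_n=\rho_0*g$ on $[0,3)$, we get $\int_0^x\hat g_n\to\int_0^xg$ for $x<3$. Equation (2) extends this to all $x$. Monotonicity then gives $\hat g_n(x)\to g(x)$ at continuity points. □

This proof also covers the quantity that a crawler optimizes. A copy refreshed every $t$ time units is fresh for a fraction $1-t^{-1}\int_0^t\int_0^sg(x)\,dx\,ds$ of the time. Replacing $g$ by $\hat g_n$ estimates this fraction consistently for every $t>0$.

## 6. ESTIMATION OF FREQUENCY: ADAPTIVE ACCESS

Cho and Garcia-Molina asked how a crawler should adjust its access intervals as it learns. On our classes, no adjustment that respects a minimum spacing improves the order in Corollary 5.7.

**THEOREM 6.1.** *Let $I>0$, $0<\gamma\le1$ and $M\ge\max(5,3e^{2L})$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf\ \sup_{F\in\mathcal F(\gamma,M)}\Pr\{|\hat\lambda-\lambda|\ge ch_n^\gamma\}\ge\frac12,$$
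*where the infimum is over all adaptive schedules with spacing $I$ and all estimators based on $n$ bits.*

PROOF. We construct two pages with different frequencies and nearly the same law of observations.

*The two pages.* Put $h=\gamma Ih_n/3$, $p=h^\gamma$ and $\alpha=1/(1+ph/2)$. Take $n$ so large that $h<I$ and $p\le1/10$. For $i=1,2$, define
$$d_i(t)=ip\,(1-it/h)_+,\qquad g_i(t)=\alpha\big(e^{-t}+d_i(t)\big).$$
Both $d_i$ have integral $ph/2$, so both profiles are normalized. Their frequencies differ by $\alpha p$. Also
$$F_i(t)\le\min(1,t)+2p\min(1,2t/h)\le5t^\gamma.$$
The second moments are at most 3, and $\bar F_i(2L)\ge e^{-2L}/3$. So both laws belong to $\mathcal F(\gamma,M)$.

*What happens after a 0.* We drop the index $i$. After a 0, the last change is more than $h$ in the past. Whatever the earlier history, the wait for the next change then has density $e_1(t)=e^{-t}$. Call this moment time zero. For $t\ge I$, the probability of no change in $(u,u+t]$ is $e^{-t}w(u)$, where
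$$w=e_1+\alpha\,e_1*e_1*U.$$
This follows by separating the case of no change up to $u$ and otherwise integrating over the last such change.

Let $\kappa=d(0)\delta+(d'+d)\,dt$. It is supported on $[0,h]$, has total variation at most $5p$, and has transform $(z+1)\tilde d$. Since $\tilde U=1/(z\tilde g)$ and $\tilde g=\alpha(1+\tilde\kappa)/(z+1)$,
$$\tilde w(z)=\frac1z\left(1-\frac{\tilde d(z)}{1+\tilde\kappa(z)}\right).$$
The function $\xi=\sum_{j\ge0}(-1)^jd*\kappa^{*j}$ has integral $1-\alpha$. Therefore
$$w(u)=1-\int_0^u\xi=\alpha+\int_u^\infty\xi.$$
The $j$th term of $\xi$ is supported on $[0,(j+1)h]$ and has $L^1$ norm at most $(5p)^{j+1}$. Thus, for both pages,
$$w(0)=1,\qquad |w(u)-\alpha|\le\varepsilon:=2(5p)^{I/h}=n^{-3+o(1)}\quad\text{for }u\ge I. \tag{10}$$

*Comparing the observations.* Fix the crawler's private randomness. Fix also a history that is empty or ends in 0. Number $1,\dots,r$, with $r\le n$, the intervals that the crawler would use next if it saw only ones. Regard them as a fixed schedule.

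For $0\le j<k\le r$, let $A_{jk}$ be the probability that interval $k$ returns 0. Let $B_{jk}$ be the probability that it is the first interval after $j$ to do so. Both are conditional on a 0 in interval $j$, or on the fixed history when $j=0$. All other entries are zero.

The page regenerates after each 0, so $A=B+BA$. Equivalently, $\mathrm{Id}-B=(\mathrm{Id}+A)^{-1}$. For the two pages this gives
$$B^{(1)}-B^{(2)}=(\mathrm{Id}-B^{(2)})\,(A^{(1)}-A^{(2)})\,(\mathrm{Id}-B^{(1)}).$$
Two access intervals are either adjacent or at least $I$ apart. By (10), every entry of $A^{(1)}-A^{(2)}$ is at most $2\varepsilon$ in absolute value. This includes row 0 for the empty history, where both pages give $\alpha e^{-t}$ for an interval of length $t$.

The rows of each $B^{(i)}$ sum to at most 1. So the absolute row sums of $B^{(1)}-B^{(2)}$ are at most $8n\varepsilon$, and the positions of the next 0 can be coupled with failure probability at most $8n\varepsilon$. Repeating this at most $n$ times, we find that the laws of all the observations differ in total variation by at most $8n^2\varepsilon\to0$.

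No estimate is within $\alpha p/3$ of both frequencies. Hence, for one of the pages, the error is at least $\alpha p/3$ with probability at least $1/2-o(1)$. □

A randomized schedule can be chosen to respect any spacing $I$. Corollary 5.7 and Theorem 6.1 therefore show that, for $M\ge\max(5,3e^{2L})$, the minimax error on $\mathcal F(\gamma,M)$ has order exactly $(\log\log n/\log n)^\gamma$.

## 7. CONCLUSION

For a renewal page with unbounded gaps, the missed changes can be counted without a parametric model, however rarely the page may be visited. It suffices to randomize the access intervals, by as little as we like. With regular intervals, the estimate can be wrong by a factor of two while the data agree perfectly with the Poisson model.

The worst-case cost is high. For $\gamma=1$, accuracy $\epsilon$ takes $\exp(\Theta(\epsilon^{-1}\log\epsilon^{-1}))$ accesses, compared with order $\epsilon^{-2}$ under the Poisson model.

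### 7.1 Future Work

(1) **Computation.** Our estimator minimizes over an infinite-dimensional set, and its constants are large. We have given neither an efficient algorithm nor experiments.

(2) **Finitely many interval lengths.** One interval length is not enough, and a continuum of lengths is. We do not know whether two incommensurable lengths identify every gap law with unbounded support.

## A. PROOF OF LEMMA 5.4

The number of merged intervals is binomial with parameters $n$ and $1/2$, so it is at least $m+2$ with probability tending to 1. We may therefore work with the infinite stationary sequence $Z_i=(\mathbf D_i,\mathbf Y_i)$. Let $W$ denote a variable with density $g$.

**LEMMA A.1.** *Let $|\psi|\le1$ and $E\psi(Z_1)=0$. For $k\ge1$,*
$$|E\,\psi(Z_1)\psi(Z_{k+4})|\le C\,E\min\{1,(1+W)/\sqrt k\}.$$
*If $\psi$ vanishes whenever the pattern is $000$, the left side is at most $C/\sqrt k$. The constant $C$ depends only on the schedule.*

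PROOF. Consider a page whose changes occur at $0,X_1,X_1+X_2,\dots$, with independent gaps of law $F$. Let $Z(x)$ be the record of three fresh merged intervals starting at $x\in\mathbb R$, and let $\Delta$ be their total length. Put $\Psi(x)=E\psi(Z(x))$.

Realize $W$ as the wait from the end of the third merged interval to the next change. Let $S_k=D_4+\dots+D_{k+3}$. By the renewal property,
$$E[\psi(Z_{k+4})\mid Z_1,W=w]=E\Psi(S_k-w). \tag{11}$$

Write $\mu$ as a mixture with a uniform component. Except with probability $O(1/k)$, a fixed positive fraction of the summands of $S_k$ come from that component. Condition on which summands these are and on the values of the others. Then $S_k$ is a shifted sum of uniform variables, with a unimodal density $f_k\le C/\sqrt k$.

Shifting $f_k$ by $x$ changes it by at most $C|x|/\sqrt k$ in $L^1$. For an independent copy $W'$ of $W$, stationarity gives $E\Psi(S_k-W')=0$. Comparing this with (11) proves the first bound.

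Now suppose that $\psi$ vanishes on $000$. For $a\ge0$, put $\zeta(a)=E[\psi(Z(a));X_1>a]$. Then
$$\lambda\int_0^\infty\zeta=E\psi(Z_1)=0,\qquad |\zeta(a)|\le\Pr\{a<X_1\le a+\Delta\}.$$
Consequently
$$\left|\int_0^a\zeta\right|=\left|\int_a^\infty\zeta\right|\le E[\Delta]\,\bar F(a).$$
Decomposing according to the last change at or before $x$ gives $\Psi=\lambda U*\zeta$ on $[0,\infty)$. By (1), $|\int_0^x\Psi|\le E[\Delta]$ for $x\ge0$. For $x<0$ we have $|\Psi(x)|\le\Pr\{\Delta\ge-x\}$.

Thus the integral of $\Psi$ over any bounded interval is at most $3E[\Delta]$ in absolute value. The superlevel sets of $f_k$ are intervals, so
$$\left|\int\Psi(x-w)f_k(x)\,dx\right|\le3E[\Delta]\max f_k\le C/\sqrt k.$$
With (11), this proves the second bound. □

PROOF OF LEMMA 5.4. Let $\beta=\Pr\{\mathbf Y_1\ne000\}>0$. Let $\hat\beta$ be the corresponding proportion among $Z_1,\dots,Z_m$, and put $c_n=\hat\beta/\beta$. The first bound of Lemma A.1 and dominated convergence give $c_n\to1$ in probability.

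On $\mathcal F(\gamma,M)$, the mean $EW=\frac\lambda2\int t^2F(dt)$ is bounded above, and $\beta\ge\mu[L,\infty)\,Lg(L)$ is bounded below. Hence $E(c_n-1)^2=O(n^{-1/2})$ uniformly, which gives the stated bound on $|c_n-1|$.

Fix a cell $B$ and a pattern $y\ne000$. Put $Q=\Pr\{\mathbf D_1\in B,\mathbf Y_1=y\}$ and
$$\psi(Z_i)=1\{\mathbf D_i\in B,\mathbf Y_i=y\}-\frac Q\beta\,1\{\mathbf Y_i\ne000\}.$$
For the profile $c_ng$, the expression inside the absolute value in (8) equals
$$\frac1m\sum_i\psi(Z_i)+c_n\Big(Q-\frac1m\sum_i1\{\mathbf D_i\in B\}P_g(y;\mathbf D_i)\Big).$$
The first term has second moment $O(m^{-1/2})$, by the second bound of Lemma A.1. The bracket is a centered average of bounded 2-dependent variables, so its second moment is $O(1/m)$.

There are at most $7\omega^{-6}$ pairs $(B,y)$. By Chebyshev's inequality, the probability that $1/2\le c_n\le2$ and (a) fails is
$$O(\omega^{-14}m^{-1/2})=O(m^{-1/30}).$$

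For (b), each cell inside $[L,K]^3$ has probability at least $c\omega^3$, for some $c>0$. By the same Chebyshev bound, with probability tending to 1 each such cell contains at least $cm\omega^3/2$ of the $\mathbf D_i$.

Subtract the conditions (8) for two fitting profiles. The average of $P_{g_1}-P_{g_2}$ over the sample points in each such cell is then $O(\omega)$. Every point of $[L,K]^3$ lies within $O(\omega)$ of such a cell, so the Lipschitz bound of Lemma 3.1 gives (b). □

## B. PROOF OF LEMMA 5.5

We use $b,\rho,\sigma$ from Section 5.1 and write $\lambda_i=g_i(0)$. Constants depend only on $M'$, and $\varepsilon$ is small. Put
$$\eta=\varepsilon^{1/6},\qquad R=\tfrac17\log(1/\eta),\qquad h=\frac{5\log R}R.$$
We show that a truncation of $\rho$ has a transform with no zeros in a large rectangle. A contour integral of its logarithm then isolates the ratio $\lambda_1/\lambda_2$.

**Step 1: The tails are close.** By (2), $|\int_x^y(g_1-g_2)|\le4\varepsilon$ for $x,y\in[1,8]$. On any interval $J$,
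$$\int_J|g_1-g_2|\le\left|\int_J(g_1-g_2)\right|+|J|\operatorname{osc}_J(g_1-g_2).$$
Divide $[1,8]$ into intervals of length about $\sqrt\varepsilon$. By monotonicity the oscillations sum to at most $2M'$, so
$$\int_1^8|g_1-g_2|\le C\eta^3. \tag{12}$$

Averaging over $[1,1+1/M']$ shows that $g_i(1)\ge1/(2M')$ for both $i$. Since $g_i*U_i=\mathbf 1$, each $U_i$ gives mass at most $2M'$ to any unit interval. It follows that $|b|$, $|\rho|$ and $|\sigma|$ give mass at most $C$ to any unit interval. Also $1/(2M')\le\lambda_i\le M'$.

**Step 2: The distribution functions of $\rho$ and $\sigma$ are close to 1 on $[3,6]$.** Put $T_s=g_2^s$. From (3) and (12),
$$(T_s*T_t*b)(u)=O(\eta^3)\qquad\text{for }s,t\in[1,2],\ u\in[1,6].$$
With $L=1$, the function (7) has integral at least $\eta/M'$. Let $\chi$ be its normalization. Then $\chi*\chi*b$ and $\chi*\chi*T_1*b$ are both $O(\eta)$ on $[1+2\eta,6]$.

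By (12), $g_i$ differs from $g_i1_{[0,1)}+\delta_1*T_1$ by $O(\eta^3)$ in $L^1[0,6]$. Hence $\chi*\chi*g_i*b$ is $O(\eta)$ in $L^1[3,6]$.

By (5), $g_i*b$ has total variation at most $C$ on $(-\infty,6]$. Convolution with $\chi*\chi$ therefore changes it by $O(\eta)$ in $L^1[0,6]$. Using (5) again,
$$\int_3^6\Big(|\rho[0,x]-1|+|\sigma[0,x]-1|\Big)\,dx\le C\eta. \tag{13}$$

**Step 3: Truncation.** Let $\rho_0$ be the restriction of $\rho$ to $[0,3)$, plus an atom at 3 that makes its total mass 1. Define $\sigma_0$ in the same way. Both have total variation at most $C$. The measure
$$\rho_0*\sigma_0-\delta=(\rho_0-\rho)*\sigma_0+\rho*(\sigma_0-\sigma)$$
is supported on $[0,6]$ and has mass zero. By (13), its distribution function has norm at most $C\eta$ in $L^1[0,6]$. Integration by parts gives, for all complex $z$,
$$|\tilde\rho_0(z)\tilde\sigma_0(z)-1|\le C\eta\,|z|\,e^{6\max(0,-\operatorname{Re}z)}. \tag{14}$$

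**Step 4: A logarithm on a large rectangle.** Consider the rectangle $|\operatorname{Re}z|\le R+1$, $|\operatorname{Im}z|\le R^2+1$. There the right side of (14) is $O(R^2e^{-R})$, hence at most $1/2$. Both transforms are at most $Ce^{3R}$ in modulus.

So $\tilde\rho_0$ has an analytic logarithm $\ell$ on this rectangle, with $\ell(0)=0$ and $|\operatorname{Re}\ell|\le3R+C$. It is real on the real axis. The interior gradient estimate for harmonic functions gives $|\ell'|\le CR$ on
$$\Omega=\{|\operatorname{Re}z|\le R,\ |\operatorname{Im}z|\le R^2\}.$$
Thus $\ell(z)/z$ is analytic on $\Omega$ and bounded there by $CR$.

We next identify $\ell$ on the right side of $\Omega$. Define
$$H_i=\sum_{k\ge1}\frac{F_i^{*k}}k,\qquad \Lambda=\log(\lambda_1/\lambda_2)\,\delta-H_1+H_2.$$
Since $0\le H_i\le\lambda_iU_i$, these measures have bounded mass on unit intervals. On the line $\operatorname{Re}z=R$ we therefore have $|\tilde\Lambda|\le C$ and
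$$e^{\tilde\Lambda}=\frac{\lambda_1(1-\tilde F_1)}{\lambda_2(1-\tilde F_2)}=\tilde\rho.$$
On that line $\tilde\rho_0-\tilde\rho=O(e^{-3R})$, because $\rho_0-\rho$ is supported on $[3,\infty)$. Both $\ell(R)$ and $\tilde\Lambda(R)$ are real, so the two branches of the logarithm match. Hence
$$\ell-\tilde\Lambda=O(e^{-3R})\quad\text{on the right side of }\Omega. \tag{15}$$

**Step 5: The contour integral.** Let $G(z)=\exp(hz+z^2/(2R^2))$. For $|x|\le R$,
$$|G(x+iy)|\le e^{1/2}\,e^{hx}\,e^{-y^2/(2R^2)}.$$
Note that $e^{hR}=R^5$. The integral of $G(z)\ell(z)/z$ around $\Omega$ is zero. The left side contributes $O(R\cdot R^{-5}\cdot R)=O(R^{-3})$. The horizontal sides contribute $O(R^7e^{-R^2/2})$. So the right side also contributes $O(R^{-3})$.

By (15), replacing $\ell$ by $\tilde\Lambda$ on that side costs $O(R^5e^{-3R})$. Extending the integral to the whole vertical line costs $O(R^5e^{-R^2/2})$. Therefore
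$$\frac1{2\pi i}\int_{\operatorname{Re}z=R}\tilde\Lambda(z)\,G(z)\,\frac{dz}z=O(R^{-3}).$$

Let $\mathcal N$ be the standard normal distribution function. For $\operatorname{Re}z>0$, the two-sided Laplace transform of $x\mapsto\mathcal N(Rx)$ is $e^{z^2/(2R^2)}/z$. Laplace inversion and Fubini's theorem turn the last display into
$$\int\phi\,d\Lambda=O(R^{-3}),\qquad\text{where }\phi(t)=\mathcal N\big(R(h-t)\big). \tag{16}$$

**Step 6: Conclusion.** The bound $\mathcal N(-x)\le e^{1/2-x}$ gives $\phi(0)=1-O(R^{-5})$ and $\int_{(2h,\infty)}\phi\,dH_2=O(R^{-5})$. Also
$$H_2[0,2h]\le\sum_{k\ge1}\frac{F_2(2h)^k}k=-\log\bar F_2(2h).$$
Since $0\le\phi\le1$ and $H_1\ge0$, equation (16) implies
$$\log(\lambda_1/\lambda_2)\ge\log\bar F_2(2h)-CR^{-3}.$$
That is, $g_1(0)\ge e^{-CR^{-3}}g_2(2h)$.

Finally, $R=\frac1{42}\log(1/\varepsilon)$. For small $\varepsilon$ this gives $CR^{-3}\le\log^{-2}(1/\varepsilon)$ and $2h\le420\log\log(1/\varepsilon)/\log(1/\varepsilon)$. As $g_2$ is nonincreasing, the lemma follows. □
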